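\documentclass[11pt,leqno]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\def\Tr{\operatorname{Tr}}
\def\rank{\operatorname{rank}}
\def\GS{\operatorname{GS}}
\def\tO{\widetilde O}
\def\Ch{\mathsf{T}}

\title{Recursive Deflation for Computing the Trace of a Lattice Matrix Inverse at a Cost Set by the Singular Values Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trace of the inverse of a large lattice matrix is usually estimated by Monte Carlo, with deflation and probing to reduce the variance. Predictions of what these techniques can achieve rest on assumptions about the singular vectors, such as randomness or smoothness. We show that the singular values suffice. The paper has two main results, one structural and one algorithmic.

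First, the low singular vectors of every nearest neighbor matrix are locally coherent. Up to an exponentially small error, they lie in a space spanned by vectors supported on single blocks of the lattice. For large blocks, the dimension of this space is essentially the number of singular values below a slightly higher threshold.

Second, let $\nu(\lambda)$ count the singular values up to $\lambda$ of a nearest neighbor matrix of order $N$ and norm at most one on a $d$-dimensional lattice. We compute the trace and diagonal of its inverse and the modulus of its determinant, deterministically and to high accuracy, in $\max_\lambda\nu(\lambda)\min\{\nu(\lambda),\lambda^{1-d}\}^{\beta-1}$ operations up to logarithmic factors. Here $\beta$ is any number above the exponent of matrix multiplication. If $\nu(\lambda)\lesssim1+N\lambda^\alpha$, this improves on nested dissection for every $\alpha>1$, and in two dimensions it cannot be improved without faster matrix multiplication. Under Weyl's law, $\alpha=d$, the best current bound on that exponent makes the cost nearly linear in dimensions two, three and four. We apply the result to the Wilson--Dirac matrix.
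\end{abstract}

\section{Introduction}
Disconnected diagrams in Lattice QCD are traces $\Tr(\Gamma A^{-1})$, where $A$ and $\Gamma$ couple neighboring sites of a four-dimensional lattice. The matrix $A$ is non-Hermitian and ill conditioned, and its entries vary irregularly from site to site. Similar traces occur in electronic structure theory and spatial statistics.

The usual tool is the method of Hutchinson \cite{Hutch}, which averages $z^HA^{-1}z$ over random vectors $z$. With $\mathbb Z_4$ noise, one sample has variance
\begin{equation}\label{eq:var}
\sum_{i\ne j}|(A^{-1})_{ij}|^2 .
\end{equation}
Probing colors the lattice and removes from (\ref{eq:var}) all pairs of nearby sites \cite{TS,SLO,FRS}. Deflation treats a few dominant singular triplets of $A^{-1}$ exactly, an idea that also underlies Hutch++ \cite{MMMW}. Gambhir, Stathopoulos and Orginos \cite{GSO} sought to predict the benefit of deflation from the singular values alone, and did so for Haar distributed singular vectors. They also found that deflation and hierarchical probing together gained a factor of about 60, although neither gained more than about 3 separately. They attributed this to the two methods acting at complementary distances. Their work leaves open how far the combination can be taken, and whether its limit can still be read off the singular values.

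Later estimators use several levels, defined by shifts \cite{GHNS} or by a multigrid hierarchy \cite{FKR,GHM}. Their combination with probing is proposed as a next step in \cite{F26}. The multigrid variants rely on local coherence, which is L\"uscher's observation that many low modes are well approximated on each block of the lattice by a few fields. He asked for an analytic proof \cite[\S7]{Lus}, and the property is still described as empirical \cite{RS}.

Among direct methods, nested dissection gives selected entries of the inverse of a general lattice matrix in $O(N^{\omega(d-1)/d})$ operations, where $\omega$ is the exponent of matrix multiplication \cite{Geo,LRT,SelInv}. The nearly linear bounds that we know require more structure. They hold for elliptic operators, where Poincar\'e type inequalities are available on every subdomain \cite{BH,OS,SO}, and for linear systems with block diagonally dominant matrices \cite{KLPSS}. The cost estimates for compressed forms of nested dissection assume that certain ranks are small \cite{HY}.

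In this paper we assume only that $A$ is local, with $\|A\|\le1$. All bounds are expressed through the mode number
$$\nu(\lambda)=\#\{i:\sigma_i(A)\le\lambda\}.$$
Our first contribution, Theorem \ref{thm:coh}, proves local coherence for every such matrix on blocks of sufficient size. The key step is the coloring used in probing. Blocks of one color do not interact, so their local low modes together cannot outnumber the global ones.

Our second and main contribution, Theorem \ref{thm:main}, is a recursive deflation method whose cost is, up to logarithmic factors,
\begin{equation}\label{eq:W}
W_\beta=\max_{0<\lambda\le1}\ \nu(\lambda)\,\min\{\nu(\lambda),\lambda^{1-d}\}^{\beta-1}
\end{equation}
for any fixed $\beta>\omega$. The accuracy enters only through logarithms, and so does the condition number once $\nu$ is given. Under the Weyl bound $\nu(\lambda)\le C(1+N\lambda^d)$, the cost is nearly linear whenever $\omega<2+1/(d-1)$. This covers $d=2,3$, and also $d=4$ by the recent preprint \cite{OAI}. Each later linear solve is nearly linear in every dimension. The hypothesis is one global count. It allows the low modes to crowd into a small region, and it allows well separated blocks of $A^{-1}$ whose rank is a power of $N$. We also give a matching lower bound in two dimensions, by a reduction from matrix multiplication.

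Several ingredients have precedents. The closest is the diffusion wavelet construction of Coifman and Maggioni \cite{CM}, which compresses powers of a diffusion operator with decaying spectrum in localized bases. Peng and Spielman \cite{PS} alternate squaring with sparsification for diagonally dominant matrices. Bases from local spectral problems appear in \cite{AMGe,BL,Lin}, and elimination after compression appears in \cite{HY}. To our knowledge, what is new is the control of all local dimensions, on all levels, by the global mode number, and the resulting bound (\ref{eq:W}). We count operations in exact arithmetic, including square roots and comparisons. The logarithmic factors are large, and we report no experiments.

\section{The effect of locality on deflation}
Let $\Lambda=\mathbb Z_{L_1}\times\dots\times\mathbb Z_{L_d}$, $d\ge2$, with the periodic maximum distance. Each site carries between $1$ and $q$ unknowns, and there are $N$ unknowns in all. We write $M[X,Y]$ for the submatrix belonging to sets of sites $X$ and $Y$, and $M_X=M[X,X]$. A matrix has \emph{range} $r$ if it couples only sites at distance at most $r$. It is \emph{local} if it has range one. Other domains are included by padding with the identity. Constants $C$ may depend on $d$, $q$ and the fixed exponents, and may change from line to line.

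We start from a local $A$ with $\|A\|\le1$ and work with $M=A^HA$. After grouping the sites once into boxes with sides at most $3$, which changes only $q$, we may assume that $M$ is local too. For Hermitian $X$, let $n(X,\tau)$ be the number of eigenvalues not exceeding $\tau$. It is the largest dimension of a subspace on which $v^HXv\le\tau\|v\|^2$. Thus
$$\nu(\lambda)=n(M,\lambda^2),$$
and we take this as the definition of $\nu$ for any local $M$ with $0\preceq M\preceq I$. If $A$ is positive definite we may therefore also use $M=A$, which is the natural choice for second order operators.

\begin{lemma}\label{lem:basic}
Let $M$ be local and Hermitian.

{\rm(a)} If $g$ is a polynomial and $Y$ contains all sites within distance $\deg g$ of $X$, then $g(M)[X,Y]=g(M_Y)[X,Y]$ and $g(M)[X,Y^c]=0$.

{\rm(b)} If $X_1,X_2,\dots$ are at mutual distance at least $2$, then $\sum_in(M_{X_i},\tau)\le n(M,\tau)$.
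\end{lemma}
\begin{proof}
An entry of $M^i$ is a sum over paths of $i$ steps. A path from $X$ with at most $\deg g$ steps stays in $Y$, which gives (a). In (b), $\bigoplus_iM_{X_i}$ is a principal submatrix of $M$, so Cauchy interlacing applies.
\end{proof}

We will use that the Chebyshev polynomial $\Ch_m$ increases on $[1,\infty)$ and satisfies
\begin{equation}\label{eq:cheb}
\Ch_m(1+2y^2)=\cosh(2m\operatorname{arcsinh}y)\ge\tfrac12e^{my},\qquad 0\le y\le1 .
\end{equation}

{\bf Example.} Let $g$ be the Chebyshev polynomial of degree $m$ for the interval $[\sigma^2,1]$, scaled so that $g(0)=1$. Then $|g|\le2e^{-m\sigma}$ on that interval. As in polynomial subtraction \cite{BWWM}, the singular triplets of $A$ give
$$A^{-1}=(I-g(M))M^{-1}A^H+\sum_i g(\sigma_i^2)\,\sigma_i^{-1}v_iu_i^H .$$
The first term has range $m$, so probing at distance $m$ finds its trace exactly. If we deflate the terms of the sum with $\sigma_i<\sigma$, the remaining variance is at most $4N\sigma^{-2}e^{-2m\sigma}$. The probing distance and the deflation threshold multiply in the exponent, which is a quantitative form of the synergy seen in \cite{GSO}. Under Weyl's law, however, this recipe needs about $N\sigma^d$ deflation vectors and $\sigma^{-d}$ probing vectors, hence at least about $\sqrt N$ vectors of length $N$. To go further we must localize the deflation space itself.

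\begin{theorem}\label{thm:coh}
Let $M$ be local with $0\preceq M\preceq I$. Let $0\le\lambda<\mu<1$ and $0<\epsilon<1$, and set
$$r=\Big\lceil(\mu^2-\lambda^2)^{-1/2}\log(2\cdot3^{d/2}/\epsilon)\Big\rceil .$$
Let $h\ge4$ be an integer such that $hr$ divides every $L_i$. Then there are a partition of $\Lambda$ into cubes of side $hr$ and an orthogonal projector $\Pi$, block diagonal for this partition, such that
$$\rank\Pi\le\Big(1+\frac{3d\,7^d}{h}\Big)\nu(\mu),\qquad \|v-\Pi v\|\le\epsilon\|v\|$$
for every $v$ in the span of the eigenvectors of $M$ with eigenvalues at most $\lambda^2$.
\end{theorem}
\begin{proof}
For a set $X$, let $\bar X$ consist of the sites within distance $r$ of $X$. Let $V_X$ be spanned by the restrictions to $X$ of the eigenvectors of $M_{\bar X}$ with eigenvalues at most $\mu^2$.

Divide $\Lambda$ into cubic cells of side $r$. Color them greedily with $7^d$ colors so that cells of one color are at distance at least $4$ in the lattice of cells. Lemma \ref{lem:basic}(b), applied to each color, gives
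$$\sum_{\text{cells }X}\dim V_X\le7^d\nu(\mu).$$
Group the cells into cubes, with positions $1,\dots,h$ in each direction. The \emph{core} of a cube is the union of the cells whose positions all lie in $\{3,\dots,h-1\}$. The sets $\bar X$ of different cores are at distance at least $2$, so the cores contribute total dimension at most $\nu(\mu)$. A given cell lies outside the cores for at most a fraction $3d/h$ of the $h^d$ translates of the grouping. For some translate, the cells outside the cores therefore contribute at most $(3d/h)7^d\nu(\mu)$. Fix this translate. Let $\Pi$ project onto $\bigoplus_XV_X$, where $X$ runs over the cores and the remaining cells.

Put $g(x)=\Ch_r\big((1+\mu^2-2x)/(1-\mu^2)\big)$. Then $|g|\le1$ on $[\mu^2,1]$, and $g\ge3^{d/2}/\epsilon$ on $[0,\lambda^2]$ by (\ref{eq:cheb}). Hence $v=g(M)w$ with $\|w\|\le3^{-d/2}\epsilon\|v\|$. By Lemma \ref{lem:basic}(a), $v|_X$ is the restriction of $g(M_{\bar X})w|_{\bar X}$ to $X$. Its distance from $V_X$ is thus at most $\|w|_{\bar X}\|$. Each site lies in at most $3^d$ of the sets $\bar X$, so $\|v-\Pi v\|^2\le3^d\|w\|^2\le\epsilon^2\|v\|^2$.
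\end{proof}

{\bf Remark 1.} Any projector with this approximation property has rank at least $\nu(\lambda)$. If $\nu(\mu)$ is proportional to the volume, the average number of vectors per block is bounded independently of the volume, whatever the gauge field. This is the feature of local coherence on which \cite{Lus} relies. The experiments there use smaller blocks than the theorem requires, and we do not account for the numerical values observed.

\section{The cost of recursive deflation}
Fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Positive definite matrices can then be inverted at the same cost. From now on $\kappa\ge2$ is given, $\theta=\kappa^{-2}$, and $\theta I\preceq M\preceq I$. The target accuracy is $\epsilon\le1/2$, and $\tO$ hides powers of $\ell=\log(N\kappa/\epsilon)$.

Dense local eigenproblems are too expensive on large blocks. We therefore deflate only a little at a time, and arrange that the deflated part is again the inverse of a local matrix. Sites of the coarser lattices may carry any number of unknowns, including none. The local bases come from the following routine, which we analyze by a standard volume argument. Let $\GS(X,\eta)$ be the Gram--Schmidt process that accepts a column of $X$ only if its distance from the span of those already accepted exceeds $\eta$.

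\begin{lemma}\label{lem:gs}
If $X$ has at most $n$ rows and columns, $Q=\GS(X,\eta)$ can be computed in $O(n^\omega)$ operations. Every column of $X$ is within $\eta$ of the range of $Q$. If $0<\eta<1$, $\|X\|\le1$, and at most $k$ singular values of $X$ exceed $\eta^2$, then $Q$ has at most $2k$ columns.
\end{lemma}
\begin{proof}
Process the first half of the columns, orthogonalize the second half against the vectors just accepted, and process the second half. For $m$ columns the cost obeys $c(m)=2c(m/2)+O(nm^{\omega-1})$, which gives the first claim. The second holds by construction. Finally, suppose that $a>k$ columns are accepted. The volume they span exceeds $\eta^a$. It is at most the product of the $a$ largest singular values of $X$, and so at most $\eta^{2(a-k)}$. Hence $a<2k$.
\end{proof}

\subsection{The case of one level}
Let $s\ge4$ be a parameter, to be fixed later, and let $J$ be the least integer with $s^{-J}<\theta$. Set
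\begin{gather*}
t=4s,\qquad\gamma=\frac{\epsilon\theta}{2JN},\qquad\eta=\frac{\gamma\theta^2}{5\cdot3^d\,t\sqrt N},\\
m=\lceil\sqrt t\log(4/\eta)\rceil,\qquad p=\lceil2\log(1/\eta)\rceil,\qquad b=pm .
\end{gather*}
The polynomial $\rho(x)=(1+\Ch_m(1-2x))/(1+\Ch_m(1+2/t))$ satisfies $\rho(-1/t)=1$, and $0\le\rho\le\eta$ on $[0,1]$ by (\ref{eq:cheb}). Therefore $\phi(x)=(1-\rho(x))/(1+tx)$ is a polynomial of degree $m-1$, with
\begin{equation}\label{eq:phi}
0\le\phi(x)\le\frac1{1+tx}\le\phi(x)+\eta,\qquad0\le x\le1 .
\end{equation}

Cut each cycle $\mathbb Z_{L_i}$ into intervals with lengths in $[b,2b)$, or leave it whole if $L_i<b$. The resulting \emph{blocks} are the sites of a coarser periodic lattice. Sites at distance at most $b$ lie in equal or adjacent blocks. For a set $X$ of blocks, $X^+$ denotes the set of sites in all blocks within distance one of $X$. For a block $B$, the boundary $\partial B$ consists of its sites that have a neighbor outside $B$.

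\begin{algorithm}[ht]
\caption{$[S,P,M']=\operatorname{deflateLevel}(M)$}\label{alg}
\begin{algorithmic}[1]
\State $R=\phi(M)$;\quad $K=R^p$;\quad $F=I-R$
\For{each block $B$}
\State $Q_B=\GS(K[B,B^+],\eta)$
\State $Y_B=$ the columns of $(I+tM_B)^{-1}$ that belong to $\partial B$
\State $[U_1,U_2]=\GS([Q_B^HY_B,\,I],0)$, where $U_1$ spans the range of $Q_B^HY_B$
\State $Q_{B,1}=Q_BU_1$;\quad $Q_{B,2}=Q_BU_2$
\EndFor
\State $Q_i=\bigoplus_BQ_{B,i}$;\quad $Q=[Q_1,Q_2]$;\quad $Z^0=Q^HFQ$
\State $Z=Z^0$, with all entries that join different blocks set to zero outside the $(1,1)$ part
\State $M'=Z_{11}-Z_{12}Z_{22}^{-1}Z_{21}$
\State $S=t\sum_{i=1}^{2p-1}R^i+tKQ_2Z_{22}^{-1}Q_2^HK$;\quad $P=\sqrt t\,K(Q_1-Q_2Z_{22}^{-1}Z_{21})$
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} makes two reductions. Line 3 keeps only the local low modes. Lines 4--10 eliminate those among them that do not interact with other blocks. The matrices $Z_{12}$, $Z_{21}$ and $Z_{22}$ are block diagonal, and $K$ has degree at most $b$ in $M$. Hence, on the lattice of blocks, $M'$ and $P$ have range one and $S$ has range two.

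\begin{lemma}\label{lem:err}
Let $M$ be local, of order at most $N$, with $\theta I\preceq M\preceq I$. Then $\theta I\preceq M'\preceq I$, $S\succeq0$, and
\begin{equation}\label{eq:one}
(1-\gamma)M^{-1}\preceq S+P(M')^{-1}P^H\preceq(1+\gamma)M^{-1}.
\end{equation}
\end{lemma}
\begin{proof}
Let $R_0=(I+tM)^{-1}$ and $F_0=I-R_0=f(M)$, where $f(x)=tx/(1+tx)$. Since $\theta\le1/4$, we have $f(\theta)\ge2\theta$. By (\ref{eq:phi}), $R\succeq0$, $\|R-R_0\|\le\eta$ and
$$2\theta I\preceq F_0\preceq F\preceq\Big(1-\frac1{1+t}+\eta\Big)I .$$

We first bound the entries dropped in line 9. The $[B,B^c]$ part of $(I+tM)R_0=I$ reads
$$R_0[B,B^c]=-t(I+tM_B)^{-1}M[B,B^c]\,R_0[B^c,B^c].$$
The rows of $M[B,B^c]$ vanish outside $\partial B$, so the range of $R_0[B,B^c]$ lies in that of $Y_B$. Because $Q_{B,2}^HY_B=0$, we get $\|Q_{B,2}^HF[B,B']\|\le\eta$ for all blocks $B'\ne B$. Line 9 thus changes each block of $Z^0$ by at most $2\eta$ in norm. There are at most $3^d$ nonzero blocks in each block row and column, so
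\begin{equation}\label{eq:drop}
\|Z-Z^0\|\le2\cdot3^d\eta\le\theta .
\end{equation}
Also $\eta+2\cdot3^d\eta\le1/(1+t)$. Therefore $\theta I\preceq Z\preceq I$. The Schur complement $M'$ inherits these bounds, and $S\succeq0$.

Block inversion of $Z$ and the Neumann series for $F^{-1}$ give the first two of the identities
\begin{align*}
S+P(M')^{-1}P^H&=t\sum_{i=1}^{2p-1}R^i+tKQZ^{-1}Q^HK,\\
t(F^{-1}-I)&=t\sum_{i=1}^{2p-1}R^i+tKF^{-1}K,\\
t(F_0^{-1}-I)&=M^{-1},
\end{align*}
and the third follows from the definition of $f$. We have $\|F^{-1}-F_0^{-1}\|\le\eta/\theta^2$ and $\|Z^{-1}-(Z^0)^{-1}\|\le2\cdot3^d\eta/\theta^2$.

It remains to compare $F^{-1}K$ with $Q(Z^0)^{-1}Q^HK$. Put $\Pi=QQ^H$. Each column of $K$ meets at most $3^d$ blocks, so Lemma \ref{lem:gs} gives $\|(I-\Pi)K\|_F\le\eta\sqrt{3^dN}$. The matrix $E=Q(Z^0)^{-1}Q^HF$ satisfies $E\Pi=\Pi$ and $\|E\|\le1/\theta$. Since $F$ commutes with $K$,
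$$F^{-1}K-Q(Z^0)^{-1}Q^HK=(I-E)(I-\Pi)KF^{-1},$$
and this has norm at most $2\eta\sqrt{3^dN}/\theta^2$. Adding the three errors and using $\|K\|\le1$, we obtain
$$\|M^{-1}-S-P(M')^{-1}P^H\|\le t\theta^{-2}\eta\,\big(1+2\cdot3^d+2\sqrt{3^dN}\big)\le\gamma .$$
As $M^{-1}\succeq I$, this implies (\ref{eq:one}).
\end{proof}

The next lemma limits the size of the coarse problem. Its last part lets us pull every count back to the original matrix without losing a factor per level.

\begin{lemma}\label{lem:count}
In the setting of Lemma \ref{lem:err}, suppose that $M$ has at most $k$ unknowns per site. Let $k_B'$ be the number of unknowns of $M'$ at the block $B$. Then
\begin{align}
k_B'&\le2d(2b)^{d-1}k,\label{eq:surf}\\
k_B'&\le2\,n(M_{B^+},1/s),\label{eq:spec}\\
n(M_X',\tau)&\le n(M_{X^+},\tau/s)\label{eq:pull}
\end{align}
for every set $X$ of blocks and every $\tau\in[\theta,1/4]$.
\end{lemma}
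\begin{proof}
We have $k_B'=\rank(Q_B^HY_B)$. Counting the columns of $Y_B$ gives (\ref{eq:surf}).

By Lemma \ref{lem:basic}(a), $K[B,B^+]$ is a submatrix of $\phi(M_{B^+})^p$. For $1/s<x\le1$ we have $\phi(x)^p\le5^{-p}\le\eta^2$. Thus at most $n(M_{B^+},1/s)$ singular values of $K[B,B^+]$ exceed $\eta^2$, and Lemma \ref{lem:gs} gives (\ref{eq:spec}).

For (\ref{eq:pull}), take a space of dimension $n(M'_X,\tau)$ of vectors $u$, supported on $X$, with $u^HM'u\le\tau\|u\|^2$. Define
$$v=\begin{pmatrix}u\\-Z_{22}^{-1}Z_{21}u\end{pmatrix},\qquad w=Qv .$$
The map $u\mapsto w$ is linear, $\|w\|=\|v\|\ge\|u\|$, and $w$ is supported in the blocks of $X$. Moreover $v^HZv=u^HM'u$. Using Lemma \ref{lem:basic}(a), (\ref{eq:phi}) and (\ref{eq:drop}), we find
$$w^Hf(M_{X^+})w\le w^HFw=v^HZ^0v\le(\tau+\theta)\|w\|^2\le2\tau\|w\|^2 .$$
Hence $n(M'_X,\tau)\le n(f(M_{X^+}),2\tau)$. If $f(x)\le2\tau\le1/2$, then $tx\le1$ and so $tx\le4\tau$, that is, $x\le\tau/s$.
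\end{proof}

\subsection{The case of many levels}
We can now state the main result, with $W_\beta$ as in (\ref{eq:W}). Note that $W_\beta\ge\nu(1)=N$.

\begin{theorem}\label{thm:main}
Fix $\delta>0$. Given a local $M$ with $\kappa^{-2}I\preceq M\preceq I$, a deterministic algorithm that has no knowledge of $\nu$ constructs a representation of a matrix $G$ with
$$\|G-M^{-1}\|\le\epsilon/N,$$
together with all entries of $G$ between sites at distance at most $3$, in $\tO(W_{\omega+\delta})$ operations. The representation has size $\tO(W_{2+\delta})$ and can be applied to a vector at that cost.

In particular, let $A$ be any local matrix with $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$. Then $\tO(W_{\omega+\delta})$ operations give, with error at most $\epsilon$, all entries of $A^{-1}$ between equal or adjacent sites, and $\Tr(\Gamma A^{-1})$ for any local $\Gamma$ with $\|\Gamma\|\le1$. Each further trace costs $O(N)$, and each linear solve costs $\tO(W_{2+\delta})$.
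\end{theorem}
\begin{proof}
Put $\delta'=\delta/2$. Our parameters satisfy $J\le C\ell$ and $b\le C\sqrt s\,(\ell+\log s)^2$. Take $s=C_\delta\ell^{4/\delta'}$ with a sufficiently large constant $C_\delta$. Then $b=\tO(1)$ and
\begin{equation}\label{eq:b}
4db\le s^{(1+\delta')/2}.
\end{equation}
Let $M^{(0)}=M$ and $[S_j,P_j,M^{(j+1)}]=\operatorname{deflateLevel}(M^{(j)})$ for $0\le j<J$. By Lemma \ref{lem:err}, every $M^{(j)}$ has its spectrum in $[\theta,1]$. Denote its order by $N_j$ and its largest number of unknowns per site by $k_j$. Let $\lambda_j=s^{-j/2}$.

\emph{Dimensions.} Let $B$ be a site of level $j\ge1$. Set $X_j=\{B\}$ and $X_{i-1}=X_i^+$ for $i=j,\dots,1$. Apply (\ref{eq:spec}) once, and then (\ref{eq:pull}) with $\tau=s^{-1},\dots,s^{-(j-1)}$. These values lie in $[\theta,1/4]$ because $j\le J$. The number of unknowns at $B$ is therefore at most
\begin{equation}\label{eq:local}
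2\,n(M_{X_0},\lambda_j^2).
\end{equation}
Since $b\ge2$, the sites within distance $2$ of $X_{i-1}$ lie in blocks within distance $2$ of $X_i$. By induction, $X_0$ lies under the level $j$ sites within distance $2$ of $B$. Color level $j$ greedily with $11^d$ colors so that sites of one color are at distance at least $6$. Their sets $X_0$ are then at distance at least $2$, and Lemma \ref{lem:basic}(b) yields
\begin{equation}\label{eq:Nj}
N_j\le2\cdot11^d\,\nu(\lambda_j).
\end{equation}
In particular $N_J=0$. On the other hand, (\ref{eq:surf}) and (\ref{eq:b}) give
$$k_j\le q(4db)^{(d-1)j}\le q\lambda_j^{-(1+\delta')(d-1)}.$$
Together with $k_j\le N_j$, this shows that $k_j\le C\min\{\nu(\lambda_j),\lambda_j^{1-d}\}^{1+\delta'}$. Since $\omega\le3$, we conclude that
\begin{equation}\label{eq:work}
N_jk_j^{\omega-1}\le CW_{\omega+\delta},\qquad N_jk_j\le CW_{2+\delta}.
\end{equation}
Both bounds also hold for $j=0$.

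\emph{Accuracy.} Let $G_J$ be the empty matrix, and define
\begin{equation}\label{eq:G}
G_j=S_j+P_jG_{j+1}P_j^H,\qquad G=G_0 .
\end{equation}
Because $S_j\succeq0$, induction on (\ref{eq:one}) gives $(1-\gamma)^JM^{-1}\preceq G\preceq(1+\gamma)^JM^{-1}$. Hence $\|G-M^{-1}\|\le2J\gamma/\theta=\epsilon/N$.

\emph{Cost.} Let $n_B\le(2b)^dk_j$ be the number of unknowns of $M^{(j)}$ in a block $B$, so that $\sum_Bn_B=N_j$. Consider a product of two matrices of bounded range on the lattice of blocks. Charge each dense product within it to the largest of the three blocks involved. Each block is charged a bounded number of times, so the cost is
$$O\Big(\sum_Bn_B^\omega\Big)=\tO(N_jk_j^{\omega-1}),$$
plus $O(N)$ for visiting empty blocks. Algorithm \ref{alg} consists of $O(m+p)$ such products and of blockwise inversions and calls to $\GS$, which obey the same bound. The matrices $S_j$ and $P_j$ have $O(\sum_Bn_B^2)=\tO(N_jk_j)$ entries. Summing (\ref{eq:work}) over the $J$ levels proves the bounds for construction, storage and application.

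\emph{Entries.} Suppose that we know $G_{j+1}$ between all sites at distance at most $3$. Since $P_j$ has range one on the lattice of blocks, two more products of the above kind give $G_j$ between equal or adjacent blocks. These entries include all pairs of sites at distance at most $3\le b$. We repeat this down to $j=0$.

Finally, for $M=A^HA$ we have $\|GA^H-A^{-1}\|\le\epsilon/N$. The required entries of $GA^H$, and the trace $\Tr(\Gamma GA^H)$, involve only entries of $G$ that have been computed.
\end{proof}

{\bf Remark 2.} In (\ref{eq:G}), $S_j$ is the short range part, whose trace probing would find exactly, and the second term is the deflated part. The method thus probes and deflates its own deflation space, level after level. The Hutchinson variance of the final remainder $A^{-1}-GA^H$ is at most $\epsilon^2/N$.

\begin{corollary}\label{cor:det}
At cost $\tO(W_{\omega+\delta})$ one can also compute, within $\epsilon$, the number $\log|\det A|$ and the trace and diagonal of the polar factor $A(A^HA)^{-1/2}$. For Hermitian $A$, this gives the exact number of negative eigenvalues.
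\end{corollary}
\begin{proof}
For $x\in[\theta,1]$,
$$\log x=\int_{\mathbb R}\Big(\frac{e^u}{1+e^u}-\frac{e^u}{x+e^u}\Big)du,\qquad x^{-1/2}=\frac1\pi\int_{\mathbb R}\frac{e^{u/2}}{x+e^u}\,du .$$
In the strip $|\operatorname{Im}u|\le\pi/2$, both integrands are analytic and bounded by $\theta^{-1}e^{-|\operatorname{Re}u|/2}$. The trapezoidal rule with step $h$ therefore has error $O(\theta^{-1}e^{-\pi^2/h})$ \cite[Theorem 5.1]{TW}. With $h=1/(C\ell)$ and truncation at $|u|=C\ell$, it has $O(\ell^2)$ nodes and error at most $\epsilon/(2N)$, uniformly in $x$. Each matrix $(M+e^uI)/(1+e^u)$ is local and lies between $M$ and $I$, so its mode number is at most $\nu$. Apply Theorem \ref{thm:main} to each of them with accuracy $e^{-C'\ell}$. For Hermitian $A$, the trace of the polar factor is the signature, which we recover by rounding.
\end{proof}

\section{The effect of the growth rate of the spectrum}
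We now evaluate (\ref{eq:W}) for spectra that obey a power law.

\begin{corollary}\label{cor:power}
If $\nu(\lambda)\le C(1+N\lambda^\alpha)$ with $\alpha\ge1$, then
$$W_\beta=O\big(N+N^{\beta(d-1)/(d-1+\alpha)}\big).$$
For $\alpha=d$, storage and solves cost $\tO(N)$ in every dimension, and the whole computation costs $\tO(N)$ if $\omega<2+1/(d-1)$.
\end{corollary}
\begin{proof}
Let $\lambda_*=N^{-1/(d-1+\alpha)}$, so that $N\lambda_*^\alpha=\lambda_*^{1-d}\ge1$. For $\lambda\le\lambda_*$, the expression in (\ref{eq:W}) is at most $\nu(\lambda_*)^\beta\le C\lambda_*^{\beta(1-d)}$. For $\lambda\ge\lambda_*$, it is at most $CN\lambda^{\alpha-(d-1)(\beta-1)}$, which is largest at $\lambda_*$ or at $1$. For the last two claims, take $\delta$ small in Theorem \ref{thm:main}.
\end{proof}

At $\alpha=1$ we recover the exponent of nested dissection, and every larger $\alpha$ gives a smaller one. Table \ref{tab} shows the Weyl case.

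\begin{table}[ht]
\centering
\caption{Exponent of $N$ under the Weyl bound, up to an arbitrarily small additive constant. The exponent of nested dissection is in parentheses.}\label{tab}
\begin{tabular}{lccc}
\hline\hline
Matrix multiplication & $d=2$ & $d=3$ & $d=4$\\
\hline
classical, $\omega=3$ & $1$ $(3/2)$ & $6/5$ $(2)$ & $9/7$ $(9/4)$\\
$\omega=2.372$ \cite{ADV} & $1$ $(1.186)$ & $1$ $(1.582)$ & $1.017$ $(1.779)$\\
any $\omega>9/4$ \cite{OAI} & $1$ $(9/8)$ & $1$ $(3/2)$ & $1$ $(27/16)$\\
\hline
\end{tabular}
\end{table}

\subsection{Sharpness in two dimensions}
For $d=2$ our exponent is $\max\{1,\omega/(1+\alpha)\}$. The next result shows that it is the right one for every $\alpha\ge1$.

\begin{proposition}\label{prop:lower}
Let $\alpha\ge1$, and let $X,Y$ be $k\times k$ matrices with entries of modulus at most one. In $O(N)$ operations one can write down a local matrix $A$ on a two-dimensional lattice, with
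$$N=\Theta(k^{1+\alpha}),\qquad\|A\|\le1,\qquad\|A^{-1}\|\le15k,\qquad\nu(\lambda)\le CN\lambda^\alpha,$$
such that every entry of $3(5k)^{-3}XY$ is an entry of $A^{-1}$ between two unknowns of the same site.
\end{proposition}
\begin{proof}
On a $2k\times2k$ square, lay four families of $k$ directed wires, each of length $2k$. Family 1 runs rightward along the lower rows, and family 2 upward along the right columns. Family 3 runs leftward along the upper rows, and family 4 downward along the left columns. Every site lies on two wires and carries one unknown for each.

Let $E_0$ shift one step along every wire, and put $a=1/(5k)$. Let $E_1$ have the following entries at the crossings: $aY_{ji}$ from wire $i$ of family 1 to wire $j$ of family 2; $a$ from wire $j$ of family 2 to wire $j$ of family 3; and $aX_{lj}$ from wire $j$ of family 3 to wire $l$ of family 4. Then $\|E_1\|\le a$, and $E_0+E_1$ is nilpotent. Set $A=(I-E_0-E_1)/3$. Summing over paths, the entry of $A^{-1}$ from wire $i$ of family 1 to wire $l$ of family 4, at their crossing, is $3a^3\sum_jX_{lj}Y_{ji}$.

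On one wire, $I-E_0$ has the singular values
$$2\sin\frac{(2i-1)\pi}{8k+2}\ge\frac{2i}{5k},\qquad i=1,\dots,2k .$$
The perturbation $E_1$ moves each ordered singular value by at most $1/(5k)$. Hence $\|A^{-1}\|\le15k$ and $\nu(\lambda)\le4k\lfloor15k\lambda\rfloor\le4k(15k\lambda)^\alpha$. Finally, place the square in a torus of side $\lceil4k^{(1+\alpha)/2}\rceil$ and extend $A$ by the identity.
\end{proof}

An algorithm that computes these entries in $\tO(N^e)$ operations thus multiplies $k\times k$ matrices, to any inverse polynomial accuracy, in $\tO(k^{(1+\alpha)e})$ operations. Our exponent can therefore be lowered only by a faster method for such products. We have no matching lower bound for $d\ge3$ when the exponent exceeds one.

{\bf Remark 3.} For $\alpha=2$ this matrix obeys the Weyl bound. Yet the block of $A^{-1}$ between the two ends of family 1 is $3I_k$, with $k=\Theta(N^{1/3})$, and these two sets are farther apart than their diameter. So Corollary \ref{cor:power} does not follow from the hierarchical low rank approximations available for elliptic operators.

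\subsection{The case of independent disorder}
The worst case in Corollary \ref{cor:power} occurs when the low modes gather in one place. A homogeneous random medium prevents this, and Strassen's algorithm then suffices in every dimension.

\begin{corollary}\label{cor:iid}
Let $\xi_x$, $x\in\mathbb Z_L^d$, be independent and identically distributed. Let $A$ be local, with $A[x,y]$ a fixed function of $y-x$ and $(\xi_{x+z})_{\|z\|_\infty\le1}$. Suppose that $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$ almost surely, and that $\mathbb E\,\nu(\lambda)\le C(1+N\lambda^d)$. If $\omega<3$, the expected cost in Theorem \ref{thm:main} is $\tO(N)$ for a suitable $\delta$.
\end{corollary}
\begin{proof}
Choose $0<\delta'\le1$ with $(1+\delta')(\omega-1)\le2$. The set $X_0$ in (\ref{eq:local}) lies in a cube $X$ of the original lattice with side $r_j=\min\{L,15(2b)^j\}\le15\lambda_j^{-1-\delta'}$. The torus holds at least $(L/r_j)^d/C$ disjoint translates of $X$ that $M$ does not couple. Interlacing and translation invariance give
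$$\mathbb E\,n(M_X,\lambda_j^2)\le C\big(1+(r_j\lambda_j)^d\big)\le Cr_j^{d/2}.$$
This count depends on $O(r_j^d)$ of the variables. Changing one of them perturbs $M_X$ by a matrix of bounded rank, and so changes the count by $O(1)$. By the bounded differences inequality \cite{McD} and a union bound, $k_j\le Cr_j^{d/2}\sqrt\ell$ for all $j$ with probability at least $1-N^{-3}$. On this event $k_j^{\omega-1}=\tO(\min\{N,\lambda_j^{-d}\})$. By (\ref{eq:Nj}), its contribution to $\mathbb E\,N_jk_j^{\omega-1}$ is $\tO(N)$. On the complementary event the cost is $\tO(N^3)$.
\end{proof}

\section{Application to the Dirac matrix of Lattice QCD}
Let $\Lambda=\mathbb Z_L^d$ with $d\ge3$, and let $U_\mu(x)$ be arbitrary unitary link matrices of fixed size. Define
$$(T_\mu\psi)(x)=U_\mu(x)\psi(x+e_\mu),\qquad s_\mu=\frac{T_\mu-T_\mu^H}{2i},\qquad c_\mu=I-\frac{T_\mu+T_\mu^H}2 .$$
The Wilson--Dirac matrix is $D=\sum_\mu(i\gamma_\mu s_\mu+c_\mu)$, where the $\gamma_\mu$ are anticommuting Hermitian unitaries acting on spin. For a quark mass $0<m_q\le1$ we take $A=(D+m_q)/(2d+1)$. Then $\|A\|\le1$, and we may use $\kappa=(2d+1)/m_q$. Let $U_\square$ be the product of the links around a plaquette, and set
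$$\mathcal S=\sum_\square\|I-U_\square\|^{d/2}.$$
For $d=4$, $\mathcal S$ is at most twice the Wilson action $\sum_\square\operatorname{Re}\Tr(I-U_\square)$.

\subsection{Gauge fields of bounded action}
We need the following case of the Cwikel--Lieb--Rozenblum inequality.

\begin{proposition}\label{prop:clr}
{\rm\cite[Theorem 3.2 and Lemma 3.4]{Frank}.} Let $d\ge3$. Let $H$ be positive definite on $\ell^2(\Lambda;\mathbb C^q)$, with $\|e^{-uH}[x,x]\|\le cu^{-d/2}$ for all sites $x$ and all $u>0$. For any scalar function $V\ge0$, the matrix $H-V$ has at most $C\sum_xV(x)^{d/2}$ negative eigenvalues, where $C$ depends only on $c$, $d$ and $q$.
\end{proposition}

We combine it with an expansion of $D^HD$ of the kind used by Neuberger \cite{Neu}.

\begin{theorem}\label{thm:qcd}
For every gauge field and every $0<m_q\le1$,
$$\nu(\lambda)\le C(1+N\lambda^d+\mathcal S).$$
Consequently, for any fixed $\beta>\omega$, the traces $\Tr(\Gamma A^{-1})$ and $\log|\det A|$ can be computed within $\epsilon$ in
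$$\tO\big(N+N^{\beta(d-1)/(2d-1)}+\mathcal S^\beta\big)$$
operations. The quark mass enters only through $\log(1/m_q)$.
\end{theorem}
\begin{proof}
Let $\nabla_\mu=T_\mu-I$. Then $\nabla_\mu^H\nabla_\mu=2c_\mu=c_\mu^2+s_\mu^2$. With $\Delta=2\sum_\mu c_\mu\succeq0$,
$$D^HD=\Delta+\sum_{\mu\ne\mu'}\Big(c_\mu c_{\mu'}+\tfrac12\gamma_\mu\gamma_{\mu'}[s_\mu,s_{\mu'}]+i\gamma_{\mu'}[c_\mu,s_{\mu'}]\Big).$$
Here $2c_\mu c_{\mu'}=\nabla_\mu^Hc_{\mu'}\nabla_\mu+\nabla_\mu^H[\nabla_\mu,c_{\mu'}]$, and the first term is positive semidefinite. In row $x$, a commutator $[T_\mu^{\pm1},T_{\mu'}^{\pm1}]$ has a single block. Its norm is $\|I-U_\square\|$ for a plaquette at $x$. Applying $2|\psi(x)||\psi(y)|\le|\psi(x)|^2+|\psi(y)|^2$ to all commutator terms gives $D^HD\succeq\Delta-V$, where $V(x)$ is a constant times the sum of $\|I-U_\square\|$ over the plaquettes within distance $3$ of $x$. Thus $\sum_xV(x)^{d/2}\le C\mathcal S$. Since $D+D^H=\Delta$, we also have
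$$(D+m_q)^H(D+m_q)\succeq\Delta-V .$$

Next, expand $e^{-u\Delta}=e^{-2du}\exp\big(u\sum_\mu(T_\mu+T_\mu^H)\big)$ in paths. Each path contributes a unitary matrix with a positive weight. The diagonal blocks are therefore bounded by the free heat kernel:
$$\|e^{-u\Delta}[x,x]\|\le\Big(\frac1L\sum_{k=0}^{L-1}e^{-4u\sin^2(\pi k/L)}\Big)^d\le C(u^{-d/2}+L^{-d}).$$
For $\lambda\ge1/L$, the matrix $H=\Delta+\lambda^2$ then satisfies the hypothesis of Proposition \ref{prop:clr}, with $c$ depending only on $d$. The form of $H-V-3\lambda^2$ is negative definite on the span of the right singular vectors of $D+m_q$ with singular values at most $\lambda$. Their number is thus at most
$$C\sum_x(V(x)+3\lambda^2)^{d/2}\le C(\mathcal S+N\lambda^d).$$
Monotonicity covers $\lambda<1/L$, and rescaling by $2d+1$ changes only the constant.

For the cost, note that at each $\lambda$ either $\nu(\lambda)\le2C\mathcal S$ or $\nu(\lambda)\le2C(1+N\lambda^d)$. In the first case the expression in (\ref{eq:W}) is $O(\mathcal S^\beta)$. In the second it is bounded as in Corollary \ref{cor:power}.
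\end{proof}

In four dimensions, with $\omega<7/3$, the cost is nearly linear for every gauge field with $\mathcal S\le N^{3/7}$. No pointwise smallness of the plaquettes is required, and the quark mass may be as small as any fixed power of $1/N$.

\subsection{Spectra with a chiral condensate}
Monte Carlo gauge fields have action proportional to $N$, so Theorem \ref{thm:qcd} is not useful for them. Theorem \ref{thm:main} still applies, also with a clover term and a negative bare mass, and needs only their mode number. A natural model in four dimensions, based on the Banks--Casher relation \cite{BC}, is
$$\nu(\lambda)=0\quad(\lambda<\lambda_{\min}),\qquad\nu(\lambda)\le CN(\lambda^4+\zeta\lambda)\quad(\lambda\ge\lambda_{\min}).$$
Here $\lambda_{\min}$ is proportional to $a\bar m$ and $\zeta$ to $a^3\Sigma$, where $a$ is the lattice spacing, $\bar m$ the physical quark mass and $\Sigma$ the condensate. We do not prove this model. For any matrix that satisfies it, and for $\beta\le7/3$,
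$$W_\beta\le\max_\lambda\nu(\lambda)\lambda^{-4}\le CN(1+\Sigma/\bar m^3).$$
At fixed physical mass, the work per unknown for high accuracy traces then grows at most polylogarithmically with the volume and the inverse lattice spacing. The factor $\Sigma/\bar m^3$ is large for light quarks. Proposition \ref{prop:lower} with $\alpha=1$ shows that, in two dimensions, a constant spectral density near zero is a real obstruction.

\section{Conclusion}
We have shown that the singular values of a lattice matrix suffice to bound the cost of computing the trace and diagonal of its inverse. Locality takes the place of any assumption on the singular vectors. It forces the low modes into a block space whose dimension is controlled by the global mode number, and this control survives recursion. The resulting method is nearly linear under Weyl's law whenever $\omega<2+1/(d-1)$. In two dimensions its exponent for selected entries is optimal, relative to matrix multiplication, for every power law with $\alpha\ge1$.

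For the Wilson--Dirac matrix with positive bare mass, we obtained a bound in terms of the volume and the gauge action, with polylogarithmic dependence on the mass. A rounding error analysis, practical block sizes, and lower bounds in three or more dimensions remain open.

\end{document}
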